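\documentclass[12pt]{amsart}
\usepackage{amssymb,amscd,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\cA{{\mathcal A}}
\def\cH{{\mathcal H}}
\def\cK{{\mathcal K}}
\def\bQ{{\mathbf Q}}
\def\bI{{\mathbf I}}
\def\IP{{\rm IP}}
\def\SPT{{\rm SPT}}
\def\lf{{\rm left}}
\def\rt{{\rm right}}
\def\wl{{\rm wall}}
\def\neu{{\rm neu}}
\def\ab{{\rm ab}}
\def\fib{{\rm hofib}}

\title[Segal Spectra and Finite Symmetry]{Segal Spectra Classify Strictly Local Invertible Phases with Finite Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove Kitaev's generalized cohomology hypothesis for strictly local spin systems, for every finite group $G$ of unitary symmetries and in every dimension. Invertible states with on-site symmetry $G$, symmetric quantum cellular automata, and actions of $G$ by quantum cellular automata are each classified by a generalized cohomology group of $BG$, with coefficients in a spectrum independent of $G$. Invertibility and equivalence are defined by finite depth circuits with ancillas. On-site dimensions are finite but not uniformly bounded. The proof uses circuits controlled by independent random elements of $G$.
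\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Segal's $\Gamma$-spaces \cite{Segal} turn a category of systems that can be stacked into a spectrum. Marcolli \cite{Mar} proposed applying them to categories of classical and quantum probabilities, with the aim of producing the spectra that should classify symmetry protected phases of matter. That aim goes back to Kitaev \cite{Kitaev}, whose conjecture has two halves. The first says that invertible lattice systems of all dimensions form an $\Omega$-spectrum. The second says that the phases with symmetry $G$ are the cohomology of $BG$ with coefficients in that spectrum, \cite{Gaio}, \cite{Xiong}. This second half, the generalized cohomology hypothesis, is what makes the spectrum a classification.

\smallskip

Spectra of invertible states have since been constructed in \cite{Kubota} and \cite{CGT}. For quantum cellular automata (QCA), Ji and Yang \cite{JY} and Ludewig \cite{Lud} obtained an $\Omega$-spectrum from Segal's construction. Many invariants of symmetric systems are also known: the indices of two-dimensional states in \cite{Ogata}, \cite{Sop}, and the anomalies of actions by QCA in \cite{EN}, \cite{KX}, \cite{SZJL}, \cite{TLE}, \cite{CGT}, \cite{JY2}. The hypothesis asks for an invariant that is complete and takes all possible values. In dimension one this is known for states \cite{KSY}, for symmetric automata \cite{GSSC}, and for actions \cite{BDDC}, \cite{SS}. We are not aware of an earlier proof that applies in all dimensions.

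\smallskip

We prove the hypothesis for strictly local systems. Let $\bQ$ be the spectrum of QCA and $\bI$ the spectrum of invertible states, both defined in \S\ref{SpecSec}. Theorem~\ref{main} gives the following, for every finite group $G$ and every lattice $\Z^d$.
\begin{itemize}
\item {\em States}: the $G$-invariant invertible states, modulo circuits of symmetric gates, form the group $\bI^d(BG)$.
\item {\em Automata}: the QCA commuting with an on-site action of $G$, modulo circuits of symmetric gates, form the group $\bQ^d(BG)$.
\item {\em Anomalies}: the actions of $G$ by QCA, modulo conjugation by circuits, are in bijection with the reduced group $\widetilde\bQ^{d+1}(BG)$. An action can be made on-site exactly when its class vanishes.
\end{itemize}
In particular, the $G$-invariant states on $\Z^2$ that can be prepared by a circuit are classified by $H^3(G;U(1))$.

\smallskip

Throughout, the systems are bosonic, the symmetry is unitary, automata have finite range, and circuits have finite depth. Ancillas are allowed. The on-site dimensions are finite but need not be bounded, and translation invariance is not imposed. We prove nothing about evolutions with decaying tails or about continuous groups.

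\smallskip

The problem is to show that group completion commutes with homotopy fixed points. The tool is suggested by the probabilistic categories of \cite{Mar}, where a morphism is chosen at random from a finite collection. We cut the lattice into large cubes, place a uniformly distributed element of $G$ in each cube, and let every gate depend on the nearby elements. Spins with values in $G$ play a similar role in \cite{CGLW} and in the domain wall picture of \cite{Gaio}. The new observation is group theoretic. As the cubes grow, the controlled circuits are generated by finitely many families of commuting normal subgroups, and $G$ permutes each family freely. For such a group the plus construction remains acyclic after taking homotopy fixed points (Proposition~\ref{criterion}). Since the controls are themselves ancillas, the conclusion passes back to the original system.

\medskip
\section{From spin systems to groups}

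\subsection{Qudits and automata}

Fix a finite group $G\neq 1$ and $d\geq 0$. We write $B(x,r)$ for balls in the sup metric of $\Z^d$. At each site we place countably infinitely many qudits of each of the following types.
\begin{itemize}
\item {\em Neutral} qudits $\C^n$, for every $n\geq 2$, with the trivial action of $G$ and the first basis vector as reference vector.
\item {\em Regular} qudits $\C[G]$, with the left regular action and reference vector $|+\rangle=|G|^{-1/2}\sum_g|g\rangle$.
\end{itemize}
Let $\cA$ be the algebraic tensor product of their matrix algebras. It carries an on-site action $\rho$ of $G$ and an invariant product state $\omega$, given by the reference vectors.

A set of qudits is {\em locally finite} if it has finitely many members at each site. Every system will occupy such a set. Qudits not yet used in a construction are called {\em fresh}, and they serve as ancillas.

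\begin{defn}\label{QCA}
A QCA is a $*$-automorphism of $\cA$ that is the identity outside a locally finite set of qudits and that, for some $r$, maps the operators at each site $x$ to operators on $B(x,r)$. We write $Q=Q(d)$ for the group of QCA and $Q^\omega=Q^\omega(d)$ for the stabilizer of $\omega$.
\end{defn}

All groups, including unitary groups, are discrete. The letter $J$ stands for either $Q$ or $Q^\omega$, and $G$ acts on $J$ by conjugation with $\rho$.

For $d\geq 1$, let $J_\lf$, $J_\rt$ and $J_\wl$ consist of the elements supported, for some $R$, in $\{x_1\leq R\}$, $\{x_1\geq -R\}$ and $\{|x_1|\leq R\}$, respectively. These subgroups are normal. We regard $J(d-1)$ as the subgroup supported in $\{x_1=0\}$. Let $J_\neu$ be the subgroup that acts on neutral qudits only. Finally, let $J'\supset J$ be the group obtained by adding one more regular qudit at each site. We call the added qudits {\em controls} and the others {\em ordinary}.

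\begin{rem}\label{Fell}{\rm
Arbitrary on-site representations give nothing more. If $V$ is a finite dimensional unitary representation, then $v\otimes|g\rangle\mapsto g^{-1}v\otimes|g\rangle$ identifies $V\otimes\C[G]$ equivariantly with a neutral qudit times a regular one. It fixes $\xi\otimes|+\rangle$ for every invariant vector $\xi$.
}\end{rem}

\smallskip
\subsection{Gates and circuits}

\begin{defn}\label{gates}
A gate for $Q$ is a unitary of determinant one on a finite set of qudits, called its support. A gate for $Q^\omega$ must also fix the product of the reference vectors. A layer is the QCA $\prod_{x\in\Z^d}{\rm Ad}(u_x)$ defined by gates $u_x$ with disjoint supports, where $u_x$ is supported in $B(x,r)$ for a fixed $r$. A circuit is a finite product of layers. It is symmetric if each of its gates is fixed by $\rho$.
\end{defn}

For $Q$ the determinant condition is only a normalization.

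A {\em swap} exchanges each qudit of a locally finite set with a fresh qudit of the same dimension, at bounded distance, matching reference vectors. A swap is a layer for both groups, since adjoining an idle qubit to each gate makes its determinant one. An exchange of identical qudits is symmetric.

\begin{lem}\label{circuits}
For each of $J$, $J_\lf$, $J_\rt$, $J_\wl$, the commutator subgroup is perfect and consists of the circuits supported in a region of the corresponding kind. The group $[Q^G,Q^G]$ consists of the symmetric circuits.
\end{lem}

\proof Every element of $SU(n)$ is a commutator in $SU(n)$. So every layer is a commutator of layers with the same supports, and the circuits form a perfect group.

If $\alpha\in J$ and $(u_x)$ is a layer, the $\alpha(u_x)$ are commuting gates supported in balls $B(x,R)$. Sorting $x$ modulo $2R+1$ arranges them in finitely many layers. Hence the circuits form a normal subgroup. Given $\alpha$ and $\beta$, choose a swap $\sigma$ that moves $\beta$ to fresh qudits. Then $\sigma\beta\sigma^{-1}$ commutes with $\alpha$ and equals $\beta$ modulo circuits. Thus the quotient is abelian, as in \cite{FHH}.

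The same arguments show that the symmetric circuits are normal in $Q^G$ with abelian quotient. It remains to write a symmetric layer as a commutator in $Q^G$. Adjoin a fresh regular qudit to each of its gates $u$, and let $V$ be the space on which $u$ acts. For an irreducible representation $\lambda$ we have ${\rm Hom}_G(\lambda,V\otimes\C[G])\cong{\rm Hom}(\lambda,V)$, and $u\otimes1$ acts on this space with determinant one. So $u\otimes 1$ lies in a product of special unitary groups commuting with $G$, and it is a commutator there.
\endproof

We write $E=[Q,Q]$ and $E_\wl=[Q_\wl,Q_\wl]$.

\begin{lem}\label{absorb}
Each of the inclusions $J_\neu\subset J$, $J\subset J'$ and $J(d-1)\subset J_\wl$ induces an isomorphism on integral homology. So does its restriction to commutator subgroups.
\end{lem}

\proof Write the inclusion as $J_1\subset J_2$, and take finite subsets $\Sigma_i\subset J_i$. Swap the qudits used by $\Sigma_2$ that are unavailable to $J_1$ with fresh available ones. This swap lies in $[J_2,J_2]$, commutes with $\Sigma_1$, and conjugates $\Sigma_2$ into $J_1$. Applying it to a cycle proves surjectivity. Applying it to a chain that bounds a cycle of $J_1$ proves injectivity. For the commutator subgroups, include in $\Sigma_2$ the entries of the commutators that occur.
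\endproof

\smallskip
\subsection{Symmetries and invertible states}

A {\em $J$-action} is a homomorphism $\alpha:G\to{\rm Aut}(\cA)$ such that $\alpha_g\rho_g^{-1}\in J$ for all $g$. For example, an action of $G$ by QCA on a spin system gives a $Q$-action: place the system on neutral qudits and let $G$ act on the other qudits by $\rho$. We write $J^\alpha$ for the centralizer of $\alpha$ in $J$.

By a {\em state} we mean a pure state of $\cA$ that agrees with $\omega$ outside a locally finite set. QCA act on states by $\gamma\psi=\psi\circ\gamma^{-1}$. Fix an isomorphism $\cA\otimes\cA\cong\cA$ that relabels qudits, preserving sites and types. It defines the stacking $\psi\otimes\varphi$ of two states. Up to symmetric swaps, this is the same as placing $\varphi$ on fresh qudits next to $\psi$.

\begin{defn}\label{phases}
A state $\psi$ is invertible if $\psi\otimes\varphi\in E\omega$ for some state $\varphi$. Let $\IP_d$ be the abelian group of invertible states modulo circuits. Let $\IP_d(G)$ be the monoid of $\rho$-invariant invertible states modulo symmetric circuits. Let $\SPT_d(G)\subset\IP_d(G)$ consist of the classes of invariant states in $E\omega$.
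\end{defn}

\medskip
\section{Plus constructions and fixed points}

\subsection{Acyclic maps}

All pullbacks of spaces are homotopy pullbacks. A map is {\em acyclic} if all its homotopy fibers have the integral homology of a point. Acyclic maps are closed under composition and base change. They are bijective on $\pi_0$, and surjective on $\pi_1$ with perfect kernel.

For a perfect normal subgroup $P$ of a group $F$, the plus construction $BF\to BF^{+P}$ is the acyclic map that kills exactly $P$. It is universal among maps that kill $P$, hence functorial in the pair $(F,P)$. If $P\subset N\lhd F$, the fiber of $BF^{+P}\to B(F/N)$ is $BN^{+P}$. We omit $P$ from the notation when $P=[F,F]$. See \cite{Berrick} for these facts. The next lemma is a form of the standard criterion for the plus construction to preserve a fibration, \cite{Wag}, \cite{Berrick}.

\begin{lem}\label{fibration}
Let $N\subset P$ be normal subgroups of $F$, with $P$ and $N_1=[N,N]$ perfect. Suppose that $P$ acts trivially on $N/N_1$ and on $H_*(N_1;\Z)$. Then the following square is cartesian:
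$$\begin{CD}
BF^{+N_1} @>>> BF^{+P}\\
@VVV @VVV\\
B(F/N) @>>> B(F/N)^{+P/N}.
\end{CD}$$
\end{lem}

\proof Taking fibers over $B(F/P)$, we may assume $F=P$. Factoring through $P/N_1$ leaves two cases.

Suppose that $N$ is perfect. Both spaces on the right are simply connected, and $H_2(P)\to H_2(P/N)$ is onto because $N=[P,N]$. So the right vertical fiber is simply connected. The left vertical fiber is $BN^+$, and $P/N$ acts trivially on its homology. Both horizontal maps are homology isomorphisms. By Zeeman's comparison theorem so is the map of fibers, which is therefore an equivalence.

Suppose that $N$ is central. Then $BP$ is the fiber of a map $B(P/N)\to K(N,2)$, and this map factors through $B(P/N)^+$. Let $W$ be the fiber of $B(P/N)^+\to K(N,2)$. The map $BP\to W$ is a base change of the bottom map, so it is acyclic. The group $\pi_1W$ is a quotient of both $N$ and $P$, hence trivial. Thus $W=BP^+$.
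\endproof

\smallskip
\subsection{A descent criterion}

Call a map of spaces with $G$-action {\em $G$-acyclic} if it induces an acyclic map of homotopy fixed points. Since homotopy fixed points preserve pullbacks, these maps are closed under composition and base change.

\begin{prop}\label{criterion}
Let $G$ act on a group $F$. Let $P_{i,g}$, for $1\leq i\leq m$ and $g\in G$, be perfect normal subgroups of $F$. Let $P_i$ be the product of all $P_{j,g}$ with $j\leq i$, and put $P=P_m$. Suppose that
\begin{enumerate}
\item $h\cdot P_{i,g}=P_{i,hg}$ for all $h\in G$;
\item $[P_{i,g},P_{i,h}]=1$ whenever $g\neq h$;
\item $P$ acts trivially on $H_*(P_i;\Z)$ for every $i$.
\end{enumerate}
Then $BF\to BF^{+P}$ is $G$-acyclic.
\end{prop}

\proof Put $P_0=1$. The map is the composite of the maps $BF^{+P_{i-1}}\to BF^{+P_i}$. By (3) and Lemma~\ref{fibration}, each is a base change of the plus construction of $B(F/P_{i-1})$ along $P_i/P_{i-1}$. Conditions (1) and (2) pass to this quotient. So we may assume $m=1$, and we write $P_g=P_{1,g}$.

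By Lemma~\ref{fibration} we may also divide $F$ by the center of $P$. If a product $\prod_gp_g$ with $p_g\in P_g$ is central in $P$, then (2) shows that each $p_g$ is central. After dividing, $P$ is therefore the direct product of the $P_g$.

Let $F_g=F/\prod_{h\neq g}P_h$. An element $h\in G$ gives isomorphisms $F_g\to F_{hg}$, and the homomorphism $F\to\prod_gF_g$ is equivariant. It maps $P$ isomorphically onto the normal subgroup $\prod_gP_g$. Consider the square
$$\begin{CD}
BF @>>> BF^{+P}\\
@VVV @VVV\\
\prod_g BF_g @>>> \prod_g BF_g^{+P_g}.
\end{CD}$$
The top row lies over $B(F/P)$ and the bottom row over $\prod_gB(F_g/P_g)$. In both rows the map of fibers is $BP\to BP^+$. So the top row is pulled back from the bottom row, and the square is cartesian.

The group $G$ permutes the factors of the bottom row simply transitively. On homotopy fixed points that row becomes $BF_e\to BF_e^{+P_e}$, where $e$ is the identity of $G$. This map is acyclic.
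\endproof

\medskip
\section{Spectra of automata and of states}\label{SpecSec}

Spin systems and their finite range isomorphisms form a symmetric monoidal groupoid under stacking. The base component of the infinite loop space of its $\Gamma$-space is $BQ^+$, see \cite[Theorem~B and \S5]{JY}. We work only with this model.

\subsection{Delooping}

For $J=Q$ the following is the delooping theorem of \cite{JY}, \cite{Lud}, which is modeled on \cite{PW}. We need it for $Q^\omega$ as well, so we give a proof.

\begin{prop}\label{deloop}
For $d\geq1$ the groups $J_\lf$ and $J_\rt$ are acyclic. There are equivalences
$$BJ(d-1)^+\simeq\Omega\, B[J(d),J(d)]^+,$$
compatible with the inclusion $Q^\omega\subset Q$.
\end{prop}

\proof A group is {\em binate} if, for every finitely generated subgroup $\Lambda$, there are a homomorphism $f$ from $\Lambda$ to its centralizer and an element $t$ with $t^{-1}f(\gamma)t=\gamma f(\gamma)$ for all $\gamma\in\Lambda$. Binate groups are acyclic, \cite{Var}, \cite{Ber89}.

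Let $\Lambda\subset J_\lf$ act on a locally finite set $S_0$ in a left half-space. For each integer $n\neq0$ take a fresh copy $S_n$ of $S_0$, translated $|n|$ steps to the left. The union of the $S_n$ is locally finite. Let $f(\gamma)$ act as $\gamma$ on every $S_n$ with $n\geq1$, and let $t$ move each $S_n$ to $S_{n+1}$. This shows that $J_\lf$ is binate, and likewise $J_\rt$.

In particular both groups are perfect, so they consist of circuits by Lemma~\ref{circuits}. Every layer splits into a left and a right part. Hence $[J,J]=J_\lf J_\rt$, and we can put
\begin{equation}\label{germs}
\bar J:=[J,J]/J_\rt=J_\lf/J_\wl .
\end{equation}
Since $J_\rt$ is acyclic, $B[J,J]^+\simeq B\bar J^+$.

On a finite subset of $J_\wl$, conjugation by a layer agrees with conjugation by those of its gates that lie in a wide enough slab. These gates form an element of $[J_\wl,J_\wl]$. So Lemma~\ref{fibration} applies with $F=P=J_\lf$ and $N=J_\wl$. Since $BJ_\lf^+$ is contractible, comparing vertical fibers gives $BJ_\wl^+\simeq\Omega B\bar J^+$. Lemma~\ref{absorb} identifies $BJ_\wl^+$ with $BJ(d-1)^+$.
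\endproof

Thus $BJ(d)^+$ is the base component of $\Omega BJ(d+1)^+$.

\begin{defn}\label{spectra}
The $\Omega$-spectra $\bQ$, $\bQ^\omega$ and $\bI$ have spaces
$$\bQ_d=\Omega BQ(d)^+,\qquad \bQ^\omega_d=\Omega BQ^\omega(d)^+,\qquad
\bI_d=\fib(\bQ^\omega_{d+1}\to\bQ_{d+1}).$$
We also write $\Phi_d=\fib(BQ^\omega(d)^+\to BQ(d)^+)$. This is a union of components of $\bI_d$ that includes the base component.
\end{defn}

By Lemma~\ref{absorb} we may replace $J$ by $J_\neu$. So these spectra do not depend on $G$. For the same reason $BJ^+$, $BJ'^+$ and $\Phi_d$ are equivalent, as spaces with $G$-action, to spaces with trivial action. Hence
\begin{equation}\label{trivial}
(BJ^+)^{hG}\simeq{\rm Map}(BG,BJ^+),\qquad \Phi_d^{hG}\simeq{\rm Map}(BG,\Phi_d).
\end{equation}

\smallskip
\subsection{Dimension zero}

We use Sah's stability theorem \cite{Sah}: for the discrete unitary groups, $H_k(U(n-1);\Z)\to H_k(U(n);\Z)$ is an isomorphism when $n$ is large compared with $k$.

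\begin{prop}\label{zero}
We have $\Phi_0\simeq K(U(1),1)$. The groups $\pi_qBJ(d)^+$ are rational vector spaces for $q\geq d+3$.
\end{prop}

\proof The groups $Q(0)$ and $Q^\omega(0)$ are the colimits of $PU(n)$ and of the vector stabilizers $U(n-1)$ under the maps $u\mapsto u\otimes1$. Let $U_\otimes$ be the corresponding colimit of the $U(n)$. It is a central extension of $Q(0)$ by $U(1)$. As in Lemma~\ref{fibration}, there is a fibration
\begin{equation}\label{Wfib}
W\to BQ(0)^+\to K(U(1),2)
\end{equation}
and an acyclic map $BU_\otimes\to W$. The space $W$ is nilpotent, with abelian fundamental group.

By stability, $Q^\omega(0)\to U_\otimes$ is a homology isomorphism. So $BQ^\omega(0)^+\to W$ is a homology isomorphism of nilpotent spaces, hence an equivalence. This identifies $\Phi_0$.

Let $U(\infty)$ be the colimit under block inclusions. The map $u\mapsto u\otimes1_k=u^{\oplus k}$ induces multiplication by $k$ on the $H$-space $BU(\infty)^+$. By stability again, $W$ has the homology of the telescope of these maps over all $k$, which is the rationalization of $BU(\infty)^+$. Since $W$ is nilpotent, its homotopy groups are rational. Now \eqref{Wfib} gives the second claim for $d=0$, and Proposition~\ref{deloop} gives it for all $d$.
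\endproof

\smallskip
\subsection{The homotopy groups of $\bI$}

The next result justifies calling $\bI$ the spectrum of invertible states.

\begin{prop}\label{homotopy}
We have $\pi_k\bI_d\cong\IP_{d-k}$ for $0\leq k\leq d$, and $\pi_{d+1}\bI_d\cong U(1)$. The higher homotopy groups vanish.
\end{prop}

\proof By Proposition~\ref{zero} and the $\Omega$-spectrum property, it suffices to show that $\pi_1\Phi_d\cong\IP_{d-1}$ for $d\geq1$.

Let $T=Q^\omega\cap E$. Its image in the group $\bar Q$ of \eqref{germs} is $\bar T=T/Q^\omega_\rt$. The preimage of $\bar T$ in $Q_\lf$ is
$$\tilde T=\{\gamma\in Q_\lf\,:\,\gamma\omega\in Q_\rt\,\omega\}.$$
Pass to covering spaces and divide by the acyclic groups $Q^\omega_\rt$ and $Q_\rt$. This identifies the base component of $\Phi_d$ with $\fib(B\bar T^+\to B\bar Q^+)$. That space receives an acyclic map from $\fib(B\bar T\to B\bar Q^+)$.

The cartesian square used in Proposition~\ref{deloop} gives $\fib(B\bar Q\to B\bar Q^+)\simeq BQ_\lf^{+E_\wl}$. Pulling back to $B\bar T$, we get $\fib(B\bar T\to B\bar Q^+)\simeq B\tilde T^{+E_\wl}$. So the abelian group $\pi_1\Phi_d$ is a quotient of $\tilde T$ by a perfect subgroup. It is therefore $\tilde T^\ab$.

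For $\gamma\in\tilde T$, the state $\gamma\omega$ agrees with $\omega$ far to the left and far to the right. Hence $\gamma\omega=\psi\otimes\omega$, with $\psi$ a pure state on a slab. Delete from the circuit $\gamma$ all gates sufficiently far to the left. The resulting element of $E_\wl$ prepares a state whose restriction to that slab is still $\psi$. As $\psi$ is pure, it is a tensor factor of the prepared state. So $\psi$, swapped into $\{x_1=0\}$, defines a class $[\gamma\omega]\in\IP_{d-1}$.

Since $E_\wl$ is normal, $\tilde T$ acts on the $E_\wl$-orbits of states supported in slabs. Representing an orbit on fresh qudits shows that $\gamma$ acts by stacking with $\gamma\omega$. Thus $\gamma\mapsto[\gamma\omega]$ is a homomorphism. Its kernel is $E_\wl Q^\omega_\lf$, which is perfect.

For surjectivity, suppose that a circuit in dimension $d-1$ prepares $\psi\otimes\varphi$. For each $k\geq0$, prepare one pair with $\psi$ on $\{x_1=-k\}$ and $\varphi$ on $\{x_1=-k-1\}$. Then undo the circuit on each hyperplane $\{x_1=-k\}$ with $k\geq1$. This element of $Q_\lf$ leaves only $\psi$, on $\{x_1=0\}$. Its mirror image prepares the same state, so it lies in $\tilde T$. We conclude that $\tilde T^\ab\cong\IP_{d-1}$.
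\endproof

\begin{lem}\label{low}
$\IP_0=\IP_1=0$.
\end{lem}

\proof The first claim is clear. The second is a standard purification argument, which we recall. An invertible state $\psi$ on $\Z$ has no correlations beyond some distance $r$. Restrict it to the locally finite set that it occupies. Take an interval $B$ longer than $r$, with half-lines $A$ and $C$ on either side.

The GNS space of $\psi$ is $\cH_B\otimes\cK$, where the algebra of $A\cup C$ acts irreducibly on $\cK$. The cyclic subspace for that algebra is $\cH'_B\otimes\cK$, where $\cH'_B$ is the support of $\psi|_B$. This subspace is also the GNS space of $\psi|_A\otimes\psi|_C$. Comparing commutants gives ${\rm End}(\cH'_B)=M_A\otimes M_C$, and $\psi$ is a product of a state on $A$ and $M_A$ with a state on $M_C$ and $C$.

One gate moves $M_A$ and $M_C$ onto fresh qudits at the two ends of $B$ and leaves $B$ in its reference vector. Apply such gates on periodically placed disjoint intervals. The result is a product over blocks of bounded size, and one more layer takes it to $\omega$.
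\endproof

\medskip
\section{Probabilistic circuits and descent}

\subsection{Controlled layers}

For each $L\geq1$, partition $\Z^d$ into a grid of cubes of side $L$. Color the cubes with $m=2^d$ colors, according to the parities of their coordinates. Distinct cubes of the same color are then more than $L$ apart. In each cube $D$ choose one control qudit, and label its basis by $g_D\in G$.

\begin{defn}\label{controlled}
A controlled gate of radius $r$ at $x$ is an operator
$$u_x=\sum_{\mathbf g}|\mathbf g\rangle\langle\mathbf g|\otimes u_x(\mathbf g).$$
Here $\mathbf g=(g_D)$ ranges over the values of the controls of the cubes that meet $B(x,r)$. The $u_x(\mathbf g)$ are gates for $J$ on a common finite set of ordinary qudits in $B(x,r)$, called the ordinary support. A controlled layer of radius $r$ is a product $\prod_x{\rm Ad}(u_x)$ of such gates with disjoint ordinary supports.
\end{defn}

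Controlled gates are diagonal in the controls, so they commute whenever their ordinary supports are disjoint. For each fixed $L$, a controlled layer is therefore an element of $J'$. In the reference state the $g_D$ are independent and uniformly distributed. Thus $u_x$ is a coherent version of a randomly chosen morphism in the sense of \cite{Mar}.

For a group, space or spectrum $X$, put
$$X^\natural={\rm colim}_n\prod_{L\geq n}X .$$
For a group this consists of the sequences indexed by $L$, modulo agreement for all large $L$.

\begin{defn}\label{groupF}
For a color $i$ and $g\in G$, let $P_{i,g}\subset J'^\natural$ be generated by the sequences $(\gamma_L)$ with the following properties.
\begin{enumerate}
\item $\gamma_L$ is a controlled layer for the cubes of side $L$, with radius $r$ independent of $L$.
\item For each gate $u_x\neq1$ of $\gamma_L$, the ball $B(x,r)$ meets a cube $D$ of color $i$ such that $u_x(\mathbf g)=1$ unless $g_D=g$.
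\end{enumerate}
Let $F\subset J'^\natural$ be generated by all $P_{i,g}$ and by the constant sequences in $J$.
\end{defn}

\begin{prop}\label{verify}
The subgroups $P_{i,g}\subset F$ satisfy the hypotheses of Proposition~\ref{criterion}. Their product $P$ contains $[J,J]$.
\end{prop}

\proof {\em Perfectness.} In a generator, write each $u_x(\mathbf g)$ as a commutator of two gates with the same support. Take both equal to $1$ when $u_x(\mathbf g)=1$. This expresses the generator as a commutator of two generators.

{\em Normality.} Conjugate a generator by an element of $J$, or by a sequence of controlled layers of bounded radius. Each $u_x$ becomes a controlled gate at $x$ of some radius $R$ independent of $L$. It is still trivial unless $g_D=g$. The new gates commute, and sorting $x$ modulo $2R+1$ gives a product of $(2R+1)^d$ generators.

{\em Condition (1).} The automorphism $\rho_h$ replaces each $g_D$ by $hg_D$. On ordinary qudits it preserves supports, determinants and reference vectors.

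{\em Condition (2).} Take generators of $P_{i,g}$ and $P_{i,h}$ of radius at most $r$, and let $L>4r$. Let $u_x$ be a gate of the first and $v_y$ a gate of the second. If their ordinary supports are disjoint, they commute. Otherwise their cubes of color $i$ are within distance $4r$, so they are the same cube $D$. Then $u_x$ acts only when $g_D=g$ and $v_y$ only when $g_D=h$. For $g\neq h$ they again commute.

{\em Condition (3).} We first make an observation. Consider a sequence of controlled layers of bounded radius whose nontrivial gates lie within bounded distance of cubes of color at most $i$. Enlarge the radius, and choose such a cube $D$ for each gate. Factor the gate into $|G|$ commuting gates according to the value of $g_D$. Sorting the factors by color and value shows that the sequence lies in $P_i$. For $i=m$ this gives $[J,J]\subset P$.

Now let $\Sigma\subset P_i$ be finite and let $\gamma$ be a generator of $P$. There is an $R$ such that, for all large $L$, the gates of the elements of $\Sigma$ have ordinary supports within distance $R$ of the cubes of color at most $i$. Let $\gamma'$ consist of the gates of $\gamma$ whose ordinary supports meet this region. The other gates commute with $\Sigma$ and with $\gamma'$. So $\gamma$ and $\gamma'$ conjugate $\Sigma$ in the same way, and $\gamma'\in P_i$ by the observation. A cycle involves only finitely many group elements, and inner automorphisms act trivially on homology. Hence $\gamma$ acts trivially on $H_*(P_i;\Z)$.
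\endproof

\smallskip
\subsection{Returning to a finite scale}

\begin{lem}\label{finite}
For $X=BJ'$ and for $X=BJ'^+$, the natural map $(X^{hG})^\natural\to(X^\natural)^{hG}$ is an equivalence.
\end{lem}

\proof In the first case $X^\natural=B(J'^\natural)$, and both sides classify groupoids of $1$-cocycles of $G$. Since $G$ is finite, cocycles and their morphisms are given by finitely many elements subject to finitely many equations. The two groupoids therefore agree.

In the second case we may take the action to be trivial. By Propositions~\ref{deloop} and~\ref{zero}, $X$ is the infinite loop space of a connective spectrum whose homotopy is rational above degree $d+2$. Both functors preserve fiber sequences of spectra, so it suffices to treat rational spectra and Eilenberg--MacLane spectra. For a rational spectrum $X$ both sides are $X^\natural$, because $BG$ is rationally acyclic. For an Eilenberg--MacLane spectrum the claim is that $H^p(G;\pi)^\natural\cong H^p(G;\pi^\natural)$. This holds because $BG$ has finitely many cells in each dimension.
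\endproof

The space $(BJ)^{hG}$ classifies the groupoid whose objects are the $J$-actions and whose morphisms are conjugations by elements of $J$. Its fundamental group at $\alpha$ is $J^\alpha$.

\begin{thm}\label{descent}
For $J=Q$ and $J=Q^\omega$, the map
$$\kappa:(BJ)^{hG}\to(BJ^+)^{hG}$$
is bijective on $\pi_0$. For each $J$-action $\alpha$, it identifies the fundamental group at $\kappa(\alpha)$ with $(J^\alpha)^\ab$.
\end{thm}

\proof The map $BF\to(BJ'^+)^\natural$ kills the perfect group $P$, since its target has abelian fundamental group. The inclusions $J\subset F\subset J'^\natural$ and Lemma~\ref{finite} therefore give a commutative diagram
$$\begin{CD}
(BJ)^{hG} @>>> (BF)^{hG} @>>> ((BJ')^{hG})^\natural\\
@V{\kappa}VV @VVV @VV{\kappa'^\natural}V\\
(BJ^+)^{hG} @>>> (BF^{+P})^{hG} @>>> ((BJ'^+)^{hG})^\natural .
\end{CD}$$
The middle map is acyclic by Propositions~\ref{criterion} and~\ref{verify}. Each horizontal composite is induced by $\iota:J\to J'$, followed by the diagonal. In the bottom row $\iota$ induces an equivalence, by Lemma~\ref{absorb}. The spaces $(BJ^+)^{hG}$ and $(BJ'^+)^{hG}$ are infinite loop spaces, so their fundamental groups are abelian.

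We use one operation repeatedly. Given finitely many elements of $J'$ and finitely many $J$-actions, swap the controls with fresh regular qudits. This swap commutes with $\rho$ and with the given actions, and it conjugates the given elements into $J$. It fixes those that were already in $J$. We call this {\em removing the controls}.

{\em Injectivity on $\pi_0$.} Suppose that $\kappa(\alpha)$ and $\kappa(\beta)$ lie in the same component. Since the middle map is acyclic, $\alpha$ and $\beta$ are conjugate by an element of $F$. Its value at a large $L$ is a conjugating element in $J'$. Removing the controls gives one in $J$.

{\em Surjectivity on $\pi_0$.} Let $z$ be a component of $(BJ^+)^{hG}$. Its image in the middle comes from a cocycle with values in $F$. For large $L$ this cocycle gives a $J'$-action $\alpha_L$, and the right square shows that $\kappa'(\alpha_L)$ lies in $\iota(z)$. Removing the controls conjugates $\alpha_L$ to a $J$-action $\alpha$. Then $\kappa(\alpha)$ lies in $z$.

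{\em Surjectivity on $\pi_1$.} Let $z$ be a loop at $\kappa(\alpha)$. Its image in the middle comes from an element of $F^\alpha$. For large $L$ we obtain an element of $J'^\alpha$ that represents $\iota(z)$. Removing the controls conjugates it, within $J'^\alpha$, into $J^\alpha$. This does not change its class, so $z$ comes from $J^\alpha$.

{\em The kernel.} Suppose that $\gamma\in J^\alpha$ has trivial class. The middle map has perfect kernel on $\pi_1$, so $\gamma$ is a product of commutators in $F^\alpha$. Evaluating at a large $L$ and removing the controls shows that $\gamma\in[J^\alpha,J^\alpha]$. The converse holds because the target is abelian.
\endproof

\medskip
\section{Spectra and symmetric phases}

\subsection{The classification}

Brackets denote unpointed homotopy classes of maps.

\begin{thm}\label{main}
Let $G$ be a finite group and $d\geq0$. For the systems on $\Z^d$ of Definitions~\ref{QCA}, \ref{gates} and~\ref{phases}, the following hold.
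\begin{enumerate}
\item The $Q$-actions of $G$, modulo conjugation by circuits, are in bijection with $[BG,BQ(d)^+]=\widetilde\bQ^{d+1}(BG)$. The on-site action $\rho$ corresponds to zero.
\item The quotient of $Q^G$ by the symmetric circuits is isomorphic to $[BG,\bQ_d]=\bQ^d(BG)$.
\item The monoid $\IP_d(G)$ is a group, and
$$\IP_d(G)\cong[BG,\bI_d]=\bI^d(BG),\qquad \SPT_d(G)\cong\widetilde\bI^d(BG).$$
\end{enumerate}
\end{thm}

\proof (1) Theorem~\ref{descent} and \eqref{trivial} give the bijection for conjugation by QCA. Suppose that $\gamma\in Q$ conjugates $\alpha$ to $\beta$. Let $\sigma$ swap $\gamma$ onto fresh neutral qudits. Then $\sigma\gamma^{-1}\sigma^{-1}$ commutes with $\alpha$, so the circuit $\gamma\sigma\gamma^{-1}\sigma^{-1}$ also conjugates $\alpha$ to $\beta$.

(2) Apply Theorem~\ref{descent} at $\alpha=\rho$, and use Lemma~\ref{circuits} and \eqref{trivial}.

(3) The orbit $Q\omega=Q/Q^\omega$ is the fiber of $BQ^\omega\to BQ$. So we have a map of fiber sequences
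$$\begin{CD}
(Q\omega)^G @>>> (BQ^\omega)^{hG} @>>> (BQ)^{hG}\\
@VVV @VVV @VVV\\
\Phi_d^{hG} @>>> ((BQ^\omega)^+)^{hG} @>>> (BQ^+)^{hG}.
\end{CD}$$
The fundamental groups of the two bases are $Q^G$ and $(Q^G)^\ab$. They act on $(Q\omega)^G$ and on $\pi_0\Phi_d^{hG}$. In each row the orbits correspond to the components of the middle space that lie over the base component. By Theorem~\ref{descent} these two sets of orbits agree.

In each row the stabilizer of a point is the image of the fundamental group of the middle space at that point. By Theorem~\ref{descent} for $Q^\omega$, each upper stabilizer maps onto the corresponding lower one. It follows that
$$(Q\omega)^G/[Q^G,Q^G]\longrightarrow\pi_0\Phi_d^{hG}=[BG,\Phi_d]$$
is a bijection. A state maps to the base component of $\Phi_d$ exactly when it lies in $E\omega$. With Lemma~\ref{circuits}, we obtain a bijection $\nu:\SPT_d(G)\to\widetilde\bI^d(BG)$.

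Stacking gives equivariant homomorphisms $J\times J\to J$ that respect all the subgroups used in Proposition~\ref{deloop}. They induce a map of spectra $\mu:\bI\times\bI\to\bI$, and $\nu(\psi\otimes\varphi)=\mu_*(\nu\psi,\nu\varphi)$. As $\mu_*$ is additive,
$$\nu(\psi\otimes\varphi)=\nu(\psi\otimes\omega)+\nu(\omega\otimes\varphi)=\nu(\psi)+\nu(\varphi).$$
Thus $\nu$ is an isomorphism.

Finally, every class in $\IP_d$ has a representative on neutral qudits. Any two such representatives differ by a circuit, which can be swapped onto neutral qudits and is then symmetric. So the forgetful map $\IP_d(G)\to\IP_d$ has an additive section. Since $\IP_d$ is a group, $\IP_d(G)\cong\IP_d\times\SPT_d(G)$. By Proposition~\ref{homotopy} this is $\pi_0\bI_d\times\widetilde\bI^d(BG)=\bI^d(BG)$.
\endproof

\begin{rem}{\rm
For an action given by a homomorphism $G\to Q_\neu$, the class in (1) is simply the composite $BG\to BQ\to BQ^+$. Obstructions of this $K$-theoretic kind are studied in \cite{JY2}. Part (1) shows that the class determines the action, up to conjugation with ancillas, and that every class occurs.
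}\end{rem}

\smallskip
\subsection{Explicit consequences}

\begin{cor}\label{lowdim}
For a finite group $G$, the groups $\SPT_d(G)$ of Definition~\ref{phases} have the following properties.
\begin{enumerate}
\item $\SPT_d(G)\cong H^{d+1}(G;U(1))$ for $d\leq2$.
\item There is an exact sequence
$$0\to H^4(G;U(1))\to\SPT_3(G)\to{\rm Hom}(G,\IP_2)\to H^5(G;U(1)).$$
\item For every $d$, the group $\SPT_d(G)$ is annihilated by $|G|^{d+1}$.
\end{enumerate}
\end{cor}

\proof By Proposition~\ref{homotopy} and Lemma~\ref{low}, the base component of $\bI_d$ is $K(U(1),d+1)$ for $d\leq2$. This gives (1). For $d=3$ its only homotopy groups are $\IP_2$ in degree one and $U(1)$ in degree four. The sequence in (2) is the exact sequence in reduced cohomology of this Postnikov system. In general, the Atiyah--Hirzebruch spectral sequence filters $\widetilde\bI^d(BG)$ by subquotients of $H^k(G;\pi_k\bI_d)$, for $1\leq k\leq d+1$. Each is annihilated by $|G|$.
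\endproof

\begin{cor}\label{onsite}
A complete list of obstructions to conjugating a $Q(d)$-action of a finite group $G$ to the on-site action consists of successive classes in
$$H^k\bigl(G;Q(d+1-k)^\ab\bigr),\quad 1\leq k\leq d,\qquad\text{and}\qquad H^{d+2}(G;U(1)).$$
Each class depends on trivializations of the earlier ones. A conjugating circuit exists if and only if these can be chosen so that all the classes vanish.
\end{cor}

\proof By Theorem~\ref{main}, we must decide whether a map $BG\to BQ(d)^+$ is null-homotopic. The obstructions lie in $H^k(G;\pi_kBQ(d)^+)$. For $k\leq d+1$ the coefficient group is $Q(d+1-k)^\ab$ by Proposition~\ref{deloop}, and $Q(0)$ is perfect. For $k=d+2$ it is $\pi_2BQ(0)^+$. By \eqref{Wfib} this group maps to $U(1)$ with rational kernel and cokernel, so the map induces an isomorphism on $H^{d+2}(G;-)$. For larger $k$ the coefficients are rational and the cohomology vanishes.
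\endproof

\begin{rem}{\rm
Theorem~\ref{main} reduces the classification with finite symmetry to spectra defined without symmetry. We do not compute the groups $\IP_d$ for $d\geq2$. We also do not compare the invariant in Corollary~\ref{lowdim} with the analytic indices of \cite{Ogata} and \cite{Sop}.
}\end{rem}

\end{document}
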